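\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{{\mathbb R}}

\title{On representing a positively curved convex set\\
with one lifting variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A convex set which is not described by a linear matrix inequality
may still be the projection of a set which is. Helton and Nie proved
that this holds for compact convex sets defined by polynomials whose
zero sets are smooth and positively curved along the boundary. Their
construction adds a number of lifting variables which depends on the set.
We show that one lifting variable is enough, in every dimension and
every degree. Two are enough when the polynomials are replaced by Nash
functions, hence for every compact convex semialgebraic set
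with an analytic, positively curved boundary.
\end{abstract}

\begin{center}
{\bf\small Keywords}\\[1em]
Linear matrix inequality, lifting, convexity, curvature,
real algebraic geometry.
\end{center}

\section{Introduction}

Let $K\subset\R^n$ be a convex set. A pencil is a real symmetric matrix
$L$ whose entries are affine functions, and a spectrahedron is the
solution set of a linear matrix inequality (LMI) $L\succeq0$, meaning
that $L$ is positive semidefinite. We say that $K$ is representable with
$r$ lifting variables if
\[
K=\{x \: :\: \exists z\in\R^r,\ L(x,z)\succeq0\}
\]
for some pencil $L$. The number $r$ counts the unknowns which the constraint
$x\in K$ adds to a semidefinite program, and its least value measures
how far $K$ is from being a spectrahedron.

The case $r=0$ is exceptional. By \cite{hv} it requires rigid convexity:
a generic line through an interior point must meet the Zariski closure
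of the boundary in real points only. In \cite{henrion} it was shown that
the region cut out around the origin by the frequency response of a
stable polynomial is a spectrahedron. The last example of that paper,
the unstable polynomial $s^4-s-1$, gives the region $y^4\le 1+x$. This region
is convex without being rigidly convex, yet a single lifting variable
$z\ge y^2$ represents it. The present work asks how often a single
variable is enough.

When $r$ is unrestricted much is known. Helton and Nie \cite{hn1,hn2}
proved that a compact convex set $\{x : f_1(x)\ge0,\ldots,f_m(x)\ge0\}$
with nonempty interior is representable if each hypersurface $f_i=0$ is
nonsingular and positively curved where it meets the set. Netzer and
Sanyal \cite{ns} deduced that smooth hyperbolicity cones are
representable. Scheiderer \cite{soc} extended both results to smooth
boundaries defined by Nash functions, and showed that blocks of size two
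suffice for such boundaries. Some hypothesis is needed, since not all convex
semialgebraic sets are representable \cite{shadows}. None of these
constructions bounds $r$ independently of the set. In \cite{hn1}, for
instance, the lifting variables are moments, and their number grows
with the dimension and with a relaxation order.

We prove that the Helton--Nie sets just described are representable with
one lifting variable (Theorem \ref{one}). This is optimal unless the
set is already a spectrahedron, and the variable is always the same
one, an upper bound for $\|x\|^2$. For Nash functions, and in particular for
the convex bodies of \cite{soc}, two variables suffice (Theorem \ref{two}).
No bound of this kind survives if positive curvature is weakened to
strict convexity.

The proofs use neither moments nor degree bounds for sums of squares.
They rest on the observation that every polynomial matrix inequality
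becomes an LMI on the paraboloid $t=\|x\|^2$. Symmetric polynomial
matrices are known to be Schur complements of pencils \cite{hmv}. The
point here is that the variable $t$ allows the inverted block to be
positive definite. We borrow from \cite{hn1} the use of a multiplier to
make a defining function concave, and from \cite{am}, as in \cite{soc},
the algebraic description of Nash functions. The lower bound is
Sturm's error bound argument \cite{sturm}.

\section{Algebraic description on the paraboloid}

For $x\in\R^n$ put $\hat x=(x,\|x\|^2)$, and for $Z\subset\R^n$ put
$\hat Z=\{\hat x : x\in Z\}$. Note that $t\ge\|x\|^2$ is an LMI in $(x,t)$.

\begin{lemma}\label{horner}
Let $Z\subset\R^n$ be compact and let $P(x)$ be a symmetric polynomial
matrix. There is a pencil
\[
L(x,t)=\begin{bmatrix}A&B^T\\B&C\end{bmatrix}
\]
such that $C(\hat x)\succ0$ and $(A-B^TC^{-1}B)(\hat x)=P(x)$ for all $x$ in a
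neighborhood of $Z$. In particular, $P(x)\succeq0$ and
$L(\hat x)\succeq0$ are equivalent on $Z$.
\end{lemma}

{\bf Proof:} Let $P$ have size $k$ and degree at most $d$, with $d\ge1$.
For $1\le i\le d$ put $X_i=x\otimes I_{kn^{i-1}}$, so that
$X_i^TX_i=\|x\|^2I$. Let $V(x)$ be the block column with blocks
$V_0=I_k$ and $V_i=X_iV_{i-1}$, and let $J$ be the block column
$(I_k,0,\ldots,0)$. Every polynomial matrix with $k$ columns and degree at
most $d$ is a constant matrix times $V$.

Define a matrix $E(x)$, affine in $x$, by
\[
E(x)\,(v_0,\ldots,v_d)=(v_1-X_1v_0,\ \ldots,\ v_d-X_dv_{d-1}).
\]
Then $EV=0$ and
\[
\|Ev\|^2=\sum_{i=1}^d\left(\|v_i\|^2-2v_i^TX_iv_{i-1}
+\|x\|^2\|v_{i-1}\|^2\right).
\]
Hence $E^TE=D(\hat x)$ for a pencil $D(x,t)$.

Choose a constant block column $H=(H_0,\ldots,H_d)$ with $H^TV=P/2$.
Define $W=(W_1,\ldots,W_d)$ by the Horner recursion $W_d=-H_d$,
$W_i=X_{i+1}^TW_{i+1}-H_i$. All blocks of $E^TW+H$ but the first are
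zero. Multiplying by $V^T$ shows that the first one is $V^TH=P/2$. So
$E^TW+H=JP/2$. Since $W$ has degree less than $d$, we can write $W=YV$
with $Y$ constant. The pencil
\[
L=JH^T+HJ^T+Y^TE+E^TY+\mu D
\]
then satisfies, for every real $\mu$,
\begin{equation}\label{LV}
L(\hat x)V=JP/2+H+E^TW=JP.
\end{equation}

Partition $L$ according to $v_0$ and $(v_1,\ldots,v_d)$. The matrix $E(x)$
is injective on the subspace $v_0=0$, so the lower block of $D(\hat x)$
is positive definite. For $\mu$ large, $C\succ0$ on the compact set
$\hat Z$, and hence near it. Writing $V=(I,V')$, equation (\ref{LV}) reads
$A+B^TV'=P$ and $B+CV'=0$. Eliminating $V'$ gives the result.$\Box$

\medskip
We will use this lemma in the following form.

\begin{lemma}\label{inverse}
Let $Q(x)$ be a symmetric polynomial matrix which is positive definite on
a compact set $Z$. There is a pencil $N(x,t)$ such that, for all $x$ in
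a neighborhood of $Z$, $N(\hat x)\succ0$ and $Q(x)$ is the leading block
of $N(\hat x)^{-1}$.
\end{lemma}

{\bf Proof:} Choose $c>0$ with $cQ\succ I$ on $Z$, and let
\[
P=\begin{bmatrix}cI&cQ-I\\cQ-I&(cQ-I)Q\end{bmatrix}.
\]
Near $Z$ the lower block is positive definite, and its Schur complement is
$cI-(cQ-I)Q^{-1}=Q^{-1}$. So $P\succ0$ and $Q$ is the leading block of
$P^{-1}$. The pencil given by Lemma \ref{horner} for $P$ is
positive definite at $\hat x$, and the leading block of its inverse is $P^{-1}$.$\Box$

\medskip
A Nash function on a connected open set $U\subset\R^n$ is an analytic
function which is algebraic over $\R[x]$. The next lemma says that,
along a compact set, one extra coordinate makes finitely many Nash
functions rational. It is needed only for Theorem \ref{two}. The
first paragraph of its proof is the argument of Artin and Mazur \cite{am}.

\begin{lemma}\label{nash}
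Let $f_1,\ldots,f_m$ be Nash functions on $U$ and let $Z\subset U$ be
compact. There is a Nash function $\theta$ on $U$ with the following
property. For every $a\in Z$ there are polynomials
$h,u,g_1,\ldots,g_m$ in $(x,w)$ such that
\[
h(x,\theta(x))=0,\qquad u(x,\theta(x))f_i(x)=g_i(x,\theta(x))
\]
on $U$, and such that $u$ and $\partial h/\partial w$ are equal to $1$ at
$(a,\theta(a))$.
\end{lemma}

{\bf Proof:} Let $\mathcal B$ be the integral closure of $\R[x]$ in the
field $\R(x)(f_1,\ldots,f_m)$. It is a finite $\R[x]$-module. Its elements
are analytic on $U$, because rings of analytic germs are integrally closed.
Let $\mathcal X$ be the set of complex points of $\mathcal B$. The natural
map $\mathcal X\to{\mathbb C}^n$ is proper with finite fibers.
Evaluation at $a\in U$ defines a point $\sigma(a)\in\mathcal X$ above $a$,
with maximal ideal $\mathfrak m$. Taylor expansion maps the completion of
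$\mathcal B_{\mathfrak m}$ onto $\R[[x-a]]$. This completion has dimension $n$,
and it is a domain since $\mathcal B$ is normal, by Zariski's theorem
\cite[Chapter VIII, \S13]{zs}. So the map is an isomorphism.
Therefore $\mathcal X\to{\mathbb C}^n$ is a local
biholomorphism at $\sigma(a)$. By faithful flatness of completion,
$\mathfrak m\mathcal B_{\mathfrak m}$ is generated by the $x_j-a_j$, and the $f_i$
belong to $\mathcal B_{\mathfrak m}$.

For $a\in Z$, the Chinese remainder theorem gives $b_a\in\mathcal B$ equal
to $0$ at $\sigma(a)$ and to $1$ at the other points above $a$. Let
$a'\in Z$ be close to $a$. By properness the points above $a'$ are close
to points above $a$, and only $\sigma(a')$ is close to $\sigma(a)$.
So $|b_a|<1/4$ at $\sigma(a')$, and $|b_a-1|<1/4$ at the other points
above $a'$. Cover $Z$ by finitely many such neighborhoods, approximate a
subordinate partition of unity by polynomials $\rho_a(x)$, and put
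$\theta=\sum_a\rho_ab_a$. If the approximation is close enough, then for
every $a\in Z$ we have $|\theta|<1/3$ at $\sigma(a)$ and
$|\theta-1|<1/3$ at the other points above $a$.

Fix $a\in Z$, and let $\mathcal A=\R[x,\theta]$ and
$\mathfrak n=\mathfrak m\cap\mathcal A$. Since $\theta$ separates
$\sigma(a)$ from the rest of its fiber, $\mathfrak m$ is the only prime of
$\mathcal B$ above $\mathfrak n$. Hence $\mathcal B_{\mathfrak m}$ is a finite
$\mathcal A_{\mathfrak n}$-module. Also
$\mathcal B_{\mathfrak m}=\R+\mathfrak n\mathcal B_{\mathfrak m}$, so Nakayama's lemma
gives $\mathcal B_{\mathfrak m}=\mathcal A_{\mathfrak n}$. Clearing denominators in
$f_i\in\mathcal A_{\mathfrak n}$ yields $u$ and the $g_i$. Clearing
denominators in
$\theta-\theta(a)\in\sum_j(x_j-a_j)\mathcal A_{\mathfrak n}$ yields $h$.$\Box$

\section{Lifting properties of positively curved sets}

We say that a smooth function $f$ is positively curved at $a$ if $f(a)=0$,
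the differential $\ell=Df(a)$ is nonzero, and the Hessian of $f$ at $a$
is negative definite on $\ker\ell$. Recall Finsler's lemma: if $C\succeq0$
and a quadratic form $q$ is positive definite on $\ker C$, then $q+\Lambda C$
is positive definite for large $\Lambda$. It shows that, for large $\Lambda$,
\begin{equation}\label{mult}
f(a+v)\,(1-\Lambda\ell(v))^2=\ell(v)-q(v)+O(\|v\|^3)
\end{equation}
with $q$ a positive definite quadratic form.

The main step is to build an LMI which is valid on a whole compact set,
and which enforces a given constraint near one of its points.

\begin{lemma}\label{local}
Let $Z\subset\R^n$ be compact and $a\in Z$. Let $F$ be a symmetric
polynomial matrix of size $k$ such that
\begin{equation}\label{concave}
F(a+v)=M(v)-(v\otimes I_k)^TQ_0(v\otimes I_k)+O(\|v\|^3)
\end{equation}
with $M$ linear and $Q_0\succ0$. Assume that $F\succeq0$ on $Z$ and that
$M(x-a)\succ0$ on $Z\setminus\{a\}$. Then there are $\lambda>0$, a
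neighborhood $O$ of $a$, and a spectrahedron $S$ with
$\hat Z\subset S\subset\{t\ge\|x\|^2\}$, such that for all $(x,t)\in S$
\[
M(x-a)\succeq\lambda\|x-a\|^2I,\qquad\text{and}\qquad
F(x)\succeq0\ \text{ if }x\in O.
\]
When $k=1$, (\ref{concave}) can be replaced by the assumption that $F$
is positively curved at $a$, with $M=DF(a)$.
\end{lemma}

{\bf Proof:} The last sentence follows from the rest by (\ref{mult}),
since the multiplier is nonnegative everywhere and positive near $a$.

A translation of $x$ changes $\|x\|^2$ by an affine function, so we may
take $a=0$. Put $X=x\otimes I_k$. Absorbing the terms of higher degree, write
$F=M(x)-X^TQ_0(x)X$, where $Q_0(x)$ is a symmetric polynomial matrix with
$Q_0(0)\succ0$. Since $F\succeq0$ on $Z$, there is $c>0$ with
$M(x)\succeq c\|x\|^2I$ at the points of $Z$ close to the origin. On the
rest of $Z$ we have $M\succ0$. So for small $\lambda>0$
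\[
G(x)=M(x)-\lambda\|x\|^2I\succ0\ \text{ on }Z\setminus\{0\},
\qquad Q_0(0)\succ\lambda I.
\]
Choose $\rho$ with $\|x\|<\rho$ on $Z$. For an integer $\nu\ge1$ put
$\varphi=(1-\|x\|^2/\rho^2)^\nu$ and
\[
Q=\varphi\,(Q_0(x)-\lambda I)+\frac{1-\varphi}{\|x\|^2}\,I_n\otimes G.
\]
This is a polynomial matrix. On a neighborhood of the origin in $Z$ which
does not depend on $\nu$, the first term is positive definite and the second
is positive semidefinite. On the rest of $Z$, $Q$ tends uniformly to
$\|x\|^{-2}I_n\otimes G$ as $\nu\to\infty$. Fix $\nu$ such that
$Q\succ0$ on $Z$. We have
\begin{equation}\label{cert}
X^TQX=\varphi\,(G-F)+(1-\varphi)\,G=G-\varphi F.
\end{equation}

Let $N$ be the pencil given by Lemma \ref{inverse} for $Q$, and let $\bar X$
be $X$ padded below with zero rows. Define
\[
L(x,t)=\begin{bmatrix}M(x)-\lambda tI&\bar X^T\\ \bar X&N(x,t)\end{bmatrix},
\qquad S=\{(x,t) \: :\: L(x,t)\succeq0,\ t\ge\|x\|^2\}.
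\]
For $x$ near $Z$ we have $N(\hat x)\succ0$, and by (\ref{cert}) its Schur
complement in $L(\hat x)$ is $\varphi(x)F(x)$. Hence $\hat Z\subset S$.
The leading block of $L$ gives $M(x)\succeq\lambda\|x\|^2I$ on $S$.

Now let $(x,t)\in S$ with $x$ small, and let $V$ be the block column
$(I,-N(\hat x)^{-1}\bar X)$. Its second block is $O(\|x\|)$. As $L$ is
affine in $t$,
\[
0\preceq V^TL(x,t)V=\varphi(x)F(x)
+(t-\|x\|^2)\left(-\lambda I+O(\|x\|^2)\right),
\]
where the error term does not depend on $t$. For $x$ small the last
product is negative semidefinite, and $\varphi(x)>0$. So
$F(x)\succeq0$.$\Box$

\medskip
From now on $n\ge2$ and $K\subset\R^n$ is compact and convex, with
nonempty interior. Convexity enters through two elementary facts.

\begin{lemma}\label{glue}
(i) If $f$ is positively curved at $a\in K$ and $f\ge0$ on $K$ near $a$,
there is $c>0$ such that $Df(a)(x-a)\ge c\|x-a\|^2$ for all $x\in K$.

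(ii) Let $Z^*\subset\R^{n+r}$ project onto $\partial K$. Suppose that
for every $a\in\partial K$ there is a spectrahedron $S_a\supset Z^*$ whose
projection is contained in $K$ in a neighborhood of $a$. Then $K$ is the
projection of a finite intersection of the $S_a$.
\end{lemma}

{\bf Proof:} (i) By (\ref{mult}) the inequality holds on $K$ near $a$.
Apply it to $a+\delta(x-a)\in K$, for a fixed small $\delta>0$.

(ii) Finitely many of the neighborhoods cover $\partial K$. Let $K'$ be
the projection of the intersection of the corresponding $S_a$. It is
convex and contains $\partial K$, so it contains $K$. If it contained a
point outside $K$, the segment from that point to $K$ would contain
points of $K'\setminus K$ arbitrarily close to $\partial K$. This is
excluded.$\Box$

\medskip
We say that $K$ is positively curved, with defining functions
$f_1,\ldots,f_m$, if there are a connected open neighborhood $U$ of
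$\partial K$ and a pencil $L_0$ such that
\begin{equation}\label{K}
K\cap U=\{x\in U \: :\: L_0(x)\succeq0,\ f_1(x)\ge0,\ \ldots,\ f_m(x)\ge0\},
\end{equation}
and each $f_i$ is positively curved at every point of $\partial K$ where it
vanishes. The pencil may be absent. It allows for linear constraints and
other constraints which are already LMIs. Corners are permitted, and
no transversality is assumed.

\begin{theorem}\label{one}
If $K$ is positively curved with polynomial defining functions, there is a
pencil $L$ such that
\[
K=\{x \: :\: \exists t\ge\|x\|^2,\ L(x,t)\succeq0\}.
\]
Thus $K$ is representable with one lifting variable.
\end{theorem}

{\bf Proof:} Let $Z=\partial K$ and $a\in Z$. Each $f_i$ which vanishes at
$a$ is nonnegative on $Z$, and by Lemma \ref{glue}(i) it satisfies the
other hypotheses of Lemma \ref{local}. Let $S_a$ be the intersection of the
resulting spectrahedra with $\{L_0(x)\succeq0,\ t\ge\|x\|^2\}$. It contains
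$\hat Z$. The remaining $f_i$ are positive near $a$, so by (\ref{K}) the
projection of $S_a$ is contained in $K$ near $a$. Now apply
Lemma \ref{glue}(ii) with $Z^*=\hat Z$.$\Box$

\medskip
The boundary of $K$ is called Nash-smooth if $K$ is semialgebraic and
$\partial K$ is an analytic hypersurface. The Zariski closure of
$\partial K$ may then have singular points on $\partial K$, in which case
Theorem \ref{one} need not apply. The signed distance to $\partial K$ is
however a Nash function near $\partial K$, and it can serve as the only
defining function.

\begin{theorem}\label{two}
If $K$ is positively curved with Nash defining functions, there is a
pencil $L$ such that
\[
K=\{x \: :\: \exists w,\ \exists t\ge\|x\|^2+w^2,\ L(x,w,t)\succeq0\}.
\]
In particular, every compact convex set with a Nash-smooth boundary of
positive Gaussian curvature is representable with two lifting variables.
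\end{theorem}

{\bf Proof:} Let $\theta$ be given by Lemma \ref{nash} for $\partial K$, and
let $Z\subset\R^{n+1}$ be the graph of $\theta$ over $\partial K$. Let
$a\in\partial K$, and let $f$ be a defining function which vanishes at $a$.
It is enough to find a spectrahedron containing $\hat Z$ on which
$f(x)\ge0$ whenever $x$ is close to $a$. The proof then ends as for
Theorem \ref{one}. We translate $(a,\theta(a))$ to the origin.

Take $h$ and $u$ from Lemma \ref{nash}. Multiplying the identity for $f$
by $u$, we get a polynomial $g$ with
\begin{equation}\label{graph}
g(x,\theta(x))=u(x,\theta(x))^2f(x).
\end{equation}
Subtracting a constant multiple of $h$, we may assume that
$\partial g/\partial w$ vanishes at the origin. The differentials of
$g$ and $h$ at the origin are then
\[
\ell=Df(0)x,\qquad \eta=w-D\theta(0)x.
\]
For a small $\varepsilon>0$, and then a large $\Lambda$, consider
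\[
g_\pm=g\pm\varepsilon h-\Lambda h^2.
\]
We check that Lemma \ref{local} applies to both polynomials in $\R^{n+1}$.
They are nonnegative on $Z$ by (\ref{graph}). Their differentials are
$\ell\pm\varepsilon\eta$. On $Z$ we have $\eta=O(\|x\|^2)$, and
$\ell\ge c\|x\|^2$ by Lemma \ref{glue}(i). So these differentials are
positive on $Z\setminus\{0\}$ if $\varepsilon$ is small. Let
$T=\ker\ell\cap\ker\eta$. Differentiating (\ref{graph}) twice shows that
the Hessian of $g$ on $T$ is that of $f$ on $\ker Df(0)$, which is negative
definite. For small $\varepsilon$ the Hessians of $g\pm\varepsilon h$ are
still negative definite on $T$. Since
$T=\ker(\ell\pm\varepsilon\eta)\cap\ker\eta$, Finsler's lemma shows that
$g_\pm$ are positively curved at the origin for large $\Lambda$.

Let $S$ be the intersection of the two spectrahedra given by
Lemma \ref{local}, and let $(x,w,t)\in S$. We have
$\ell\pm\varepsilon\eta\ge\lambda w^2$ for some $\lambda>0$, hence
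$\ell\ge\lambda w^2$. So if $x$ is small then $w$ is small as well, and
therefore $g_\pm(x,w)\ge0$. As $\partial h/\partial w=1$ at the origin,
this gives
\[
g(x,w)\ge\varepsilon|h(x,w)|\ge\frac{\varepsilon}{2}\,|w-\theta(x)|.
\]
As $\partial g/\partial w=0$ at the origin, we also have
$|g(x,w)-g(x,\theta(x))|\le\frac{\varepsilon}{2}|w-\theta(x)|$ near it.
Hence $g(x,\theta(x))\ge0$, and $f(x)\ge0$ by (\ref{graph}).$\Box$

\section{Examples}

\subsection{A quartic body in arbitrary dimension}

Let $\sigma=x_1^4+\cdots+x_n^4$ and $K=\{x : 2\|x\|^2+\sigma\le1\}$. The
coordinate axes meet the quartic in non-real points, so $K$ is not a
spectrahedron. The obvious representation has $n$ lifting variables
$z_i\ge x_i^2$. To use only one, let $e_0,\ldots,e_n$ be the standard basis of
$\R^{n+1}$, let $b$ be the column obtained by stacking
$x_1e_1,\ldots,x_ne_n$, and consider
\[
\begin{bmatrix}1-t&b^T\\b&I_n\otimes N\end{bmatrix}\succeq0,\qquad
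t\ge\|x\|^2,\qquad\text{where }
N=\begin{bmatrix}1+t&x^T\\x&I_n\end{bmatrix}.
\]
With $\tau=t-\|x\|^2\ge0$, the lower block of $N^{-1}$ is
$I+xx^T/(1+\tau)$. The first LMI therefore reads
\[
2\|x\|^2+\tau+\frac{\sigma}{1+\tau}\le1.
\]
It forces $\sigma\le\|x\|^4\le1/4$, so the left side increases with $\tau$.
The best choice is $\tau=0$, and the projection is exactly $K$.

\subsection{Frequency response of an unstable polynomial}

The regions cut out by a frequency response $\omega\mapsto p(j\omega)$
have corners where the curve crosses itself. The implicit equation is
singular there, but the matrix case of Lemma \ref{local} still applies.

\begin{corollary}\label{node}
Let $K\subset\R^2$ have its boundary on an algebraic curve $f=0$. Suppose that
each point of $\partial K$ is either a nonsingular point with nonzero
curvature, or a corner of $K$ at which the curve has an ordinary
double point with two branches of nonzero curvature. Then $K$ is
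representable with one lifting variable.
\end{corollary}

{\bf Proof:} Let $Z=\partial K$. Nonsingular points are treated as in
Theorem \ref{one}, using $\pm f$. At a corner, choose affine coordinates
$u,v$ which are positive on the rest of $K$ and such that, after scaling,
$f=uv+O(3)$. Here $O(i)$ denotes terms of degree at least $i$.

Put $y=u+v$ and $z=u-v$. Write $4f=y\alpha-z^2\beta$ with polynomials
$\alpha=y+O(2)$ and $\beta=1+O(1)$. Replacing $(\alpha,\beta)$ by
$(\alpha+\Lambda z^2,\beta+\Lambda y)$, we may assume that $\beta>0$ on $K$.
The matrix
\[
F_0=\begin{bmatrix}y\beta&z\beta\\z\beta&\alpha\end{bmatrix}
\]
has determinant $4\beta f$, so $F_0\succeq0$ on $Z$. Near the corner,
$F_0\succeq0$ implies $y\ge0$ and $f\ge0$, which describe $K$ there.

A constant congruence turns $F_0$ into $\mathrm{diag}(u,v)+O(2)$. A further
congruence by the identity plus a linear matrix adds any quadratic form we
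wish to the off-diagonal entry. It also adds any quadratic multiples of $u$ and of
$v$ to the two diagonal entries respectively. We can thus reach
\[
F=\mathrm{diag}(u-u^2-c_1v^2,\ v-v^2-c_2u^2)+O(3).
\]
Since $\det F$ vanishes on the curve, its branches are $u=c_1v^2+O(v^3)$
and $v=c_2u^2+O(u^3)$. They bound $K$ and have nonzero curvature, so
$c_1,c_2>0$. Hence $F$ satisfies the hypotheses of Lemma \ref{local}, and
Lemma \ref{glue}(ii) concludes.$\Box$

\medskip
For instance, the unstable polynomial $p(s)=1+s+s^2+s^3-s^4$ has
$p(j\omega)=x+jy$ with $x=1-\omega^2-\omega^4$ and $y=\omega-\omega^3$.
The region containing the origin is bounded by the loop $|\omega|\le1$,
along which $x'y''-y'x''=2+18\omega^2-12\omega^4>0$. This region is convex.
Two distinct parameters $\omega,\nu$ give the same point when
\[
(\omega+\nu)(1+\omega^2+\nu^2)=0,\qquad \omega^2+\omega\nu+\nu^2=1.
\]
The only solutions with $\omega$ real are $\omega=-\nu=\pm1$, so the only
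singular point on the loop is its corner, an ordinary double point.
The line $x=0$ meets the curve in two non-real points, so the region is not
rigidly convex. By Corollary \ref{node}, its least number of lifting
variables is exactly one.

\subsection{Hyperbolicity cones and sums of ellipsoids}

Consider a hyperbolicity cone which contains no line, and a compact base $K$
of it. By \cite[Proposition 4.3]{soc}, the curvature of $\partial K$ is
positive at every Nash-smooth point which lies on no segment of $\partial K$.
A compact analytic hypersurface contains no segment. So if $\partial K$ is
Nash-smooth, $K$ is representable with two lifting variables. If the
gradient of the hyperbolic polynomial does not vanish on $\partial K$, one
is enough. Homogenizing the pencil, and requiring the homogenizing coordinate
to be nonnegative, gives the same bounds for the cone, because $K$ is bounded.
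Thus the smooth pointed cones of \cite{ns} are projections of spectrahedral
cones of at most one more dimension.

Next let $K$ be a Minkowski sum of full-dimensional ellipsoids, as arises
for reachable sets of linear systems. Up to a linear term its support function is
$\sum_i\|A_iv\|$ with $A_i$ invertible. This is a Nash function for $v\ne0$,
and its Hessian is positive definite on $v^\perp$. Its gradient therefore
parametrizes a Nash-smooth boundary of positive curvature. By
Theorem \ref{two}, two lifting variables suffice, whatever the
dimension and the number of ellipsoids.

\subsection{Flat points}

The body $x_1^{2m}+\cdots+x_n^{2m}\le1$ is smooth and strictly convex, but for
$m\ge2$ its curvature vanishes at some points. We show that it needs at least
$\log_2m$ lifting variables, following \cite{sturm}. Taking a plane
section, we may assume $n=2$.

Among the spectrahedra $S=\{L\succeq0\}\subset\R^{2+r}$ whose projection
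has closure $K$, take one with $r$ minimal. Then $S$ has nonempty interior,
and we may assume that $L\succ0$ there. Suppose that $S$ has a recession
direction $v$. It projects to zero, and $L$ grows along it by multiples of
a matrix $C\succeq0$. The compression of $L$ to $\ker C$ is constant along
$v$. By Finsler's lemma, every point where this compression is positive definite
can be moved along $v$ into $S$. So the compression gives the same
closed projection with one variable fewer, a contradiction. Hence $S$ is
compact and projects onto $K$.

Let $\Phi=S\cap\{x_2=1\}$. Let $A$ be an affine space with $A\cap S=\Phi$
which is larger than the affine hull of $\Phi$. Compress $L$ to the
orthogonal complement of its common kernel on $A$. The compression $L_1$ is
nowhere positive definite on $A$, so by separation there is a nonzero
$Y\succeq0$ with $\mathrm{tr}(L_1Y)=0$ on $A$. For $\xi\in S$ this gives
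$\|L_1(\xi)Y\|=O(\mathrm{dist}(\xi,A)^{1/2})$. The affine space
$A'=A\cap\{L_1Y=0\}$ contains $\Phi$, is smaller than $A$, and satisfies
$\mathrm{dist}(\xi,A')=O(\mathrm{dist}(\xi,A)^{1/2})$ on $S$.

Starting from the hyperplane $x_2=1$, at most $r+1$ such steps lead to the
affine hull of $\Phi$, on which $x_1=0$. Therefore
$|x_1|^{2^{r+1}}=O(1-x_2)$ on $K$. Along the boundary near $(0,1)$, $1-x_2$ is of order
$x_1^{2m}$, so $m\le2^r$.

\section{Conclusion}

Positively curved convex sets were known to be projections of
spectrahedra \cite{hn1,hn2,soc}. We have shown that the spectrahedron can be
taken in a space of only one more dimension when the defining functions are
polynomials, and of two more when they are Nash functions. For
polynomials the least number of lifting variables is thus zero or one, and
in the plane rigid convexity decides which.

The gain concerns the number of variables only. Our argument gives no useful
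bound on the size of the pencil, which can be very large. We also do not
know whether the second variable in Theorem \ref{two} is ever necessary.

\end{document}
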